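\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[english]{babel}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\renewenvironment{proof}[1][Proof]{\noindent{\bf #1:} }{\hfill $\square$ \\}

\begin{document}

\title{Phase coexistence in discrete polygonal fields with an exact
transition point for networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\begin{verse}
{\footnotesize
\noindent
We penalise edge length in discrete polygonal Markov fields with vertices of
degree two, three and four, and prove that the edge density jumps if corners
carry a sufficiently small weight. For uncoloured networks we locate the jump
exactly. It is given by a root of an explicit cubic, the same on every regular
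linear tessellation with finitely many directions, periodic or not. For Van
Lieshout's $k$-colour mosaics on the square lattice we show, for every
$k\geq 3$, that $k$ ordered fields coexist at the jump with a mosaic all of
whose faces are bounded.
}
\end{verse}

\section{Introduction}

Polygonal Markov fields go back to Arak \cite{Arak82} and to Arak and Surgailis
\cite{ArakSurg89,ArakSurg91}. Their realisations are planar graphs with
straight edges, either with coloured faces or, as in \cite{ArakClifSurg93},
without colours. For special values of the parameters the fields are
consistent: they are traced out by a particle system, and their partition
function and line transects are explicit. Discrete versions, drawn on a fixed
family of lines, were constructed for two colours by Schreiber and Van Lieshout
\cite{SchrLies10} and for any number of colours by Van Lieshout \cite{Lies12}.

In applications the consistent field is a reference model, to which one adds an
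energy. The most basic choice is a penalty on edge length. It is, for instance,
the term that suppresses spurious edges in the network extraction method of
\cite{Lies12}. For two colours and vertices of degree two, a strong penalty is
known to produce long range order. This was proved by Nicholls \cite{Nich01},
and the ordered phase was analysed by Schreiber \cite{Schr05,Schr06,Schr08}.
These results do not determine where the transition takes place or whether it
is continuous. As far as we know, neither question has been answered for
polygonal fields whose edges may branch and cross.

In this paper we show that, when corners have small weight, branching makes the
transition discontinuous. We prove two theorems. The first concerns uncoloured
networks, with weights $v$, $t$ and $x$ for vertices of degree two, three and
four, and weight $z$ per segment. For all $t>0$, $x \geq 0$ and small $v$, a
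sparse and a dense phase coexist, and the edge density jumps, at the smallest
positive root of
\begin{equation}
\label{E:cubic}
(1 - x z^2)\,\bigl(1 - (1+2v) z\bigr) = 2 t^2 z^3 .
\end{equation}
The underlying lines must have finitely many directions, but their positions
are arbitrary and do not enter (\ref{E:cubic}). The second theorem concerns the
$k$-colour fields of \cite{Lies12} on the square lattice. For every $k \geq 3$
and small corner parameter, and also for every corner parameter in $(0,1)$ and
large $k$, there is a penalty at which $k+1$ phases coexist. This differs from
the nearest neighbour Potts model, which has the same colour symmetry but a
continuous transition for $k=3$ and $k=4$ \cite{DumiSidoTass17}.

Both results were suggested by the partition function in
\cite[Corollary~1]{Lies12}. If corners are forbidden, it consists of boundary
terms only. The consistent mosaic then has the same bulk free energy as a
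picture without edges, although its edge density is positive. The work lies in
showing that the competition between these two states survives when corners are
allowed, so that each can form islands inside the other.

Several of our tools are classical. For networks we use an orthogonal change of
basis on the segments, the weak-graph transformation of Wegner \cite{Wegn73};
see also Wu \cite{Wu74}. For weights that depend on the degree only, its
self-dual surfaces have been computed and studied as candidate transition
surfaces in the physics literature \cite{SamaKole93,Pospetal20}, and
Lemma~\ref{L:dual} is a computation of that kind. Mean field theory also
predicts that junctions can drive a first-order transition
\cite{ZilmSafr02}. Self-duality alone does not show that a transition occurs.
Our contribution is a proof of coexistence, based on an inequality that
compares the inside of a contour with the empty boundary condition. For mosaics
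we follow the chessboard method of Koteck\'y and Shlosman
\cite{KoteShlo82,BiskKote06}. Here the new point is that the dynamic
representation supplies the required estimates, although the disordered phase
is far from an independent colouring and $k$ need not be large.

The paper is organised as follows. Section~\ref{S:definition} defines the
models and states the theorems. Section~\ref{S:duality} establishes the
self-duality and the comparison inequality for networks, and
Section~\ref{S:contours} uses them to locate the transition. Multi-colour
mosaics are treated in Section~\ref{S:mosaics}. We end with a discussion.

\section{Length-interacting polygonal fields}
\label{S:definition}

We use the terminology of \cite{SchrLies10,Lies12}. A regular linear
tessellation is a locally finite family ${\cal T}$ of lines in the plane, no
three of which are concurrent. Intersection points of lines are called nodes,
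and the nodes cut the lines into segments. Let $D$ be a bounded open convex set
with no node on its boundary. We disregard lines that have no node in $D$ and
truncate the others at $\partial D$. A segment in $D$ is interior if it joins
two nodes, and a boundary segment otherwise. Write $n(D)$ for the number of
nodes and $b(D)$ for the number of boundary segments.

A {\em network\/} is a set $\gamma$ of segments, called occupied, such that no
node is incident to exactly one of them. A node is a V-vertex if it is incident
to exactly two occupied segments and these are not collinear. It is a T-vertex
if it is incident to three, and an X-vertex if it is incident to four. Let
$N_V$, $N_T$, $N_X$ count these vertices, and let $N_\partial$ count the
occupied boundary segments. The length $\ell(\gamma)$ is the number of occupied
segments, with boundary segments counted as one half. Thus
$0 \leq \ell \leq 2n(D)$.

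\begin{defn}
Let $v,t>0$, $x,\sigma \geq 0$ and $\beta \in \R$. The {\rm network field} in
$D$ with boundary activity $\sigma$ has law
\[
\PP_{D,\beta,\sigma}(\gamma) \propto e^{-\beta \ell(\gamma)}\,
v^{N_V(\gamma)}\, t^{N_T(\gamma)}\, x^{N_X(\gamma)}\,
\sigma^{N_\partial(\gamma)},
\]
where $0^0=1$. Its {\rm edge density} is
$\rho_{D,\beta,\sigma} = \EE_{D,\beta,\sigma}\,\ell / (2n(D))$.
\end{defn}

As usual, a Gibbs field is a law on whole plane configurations whose
conditional distributions on finite sets are given by the weights of the model.

The left hand side of (\ref{E:cubic}) decreases from $1$ to $0$ as $z$ runs
from $0$ to $\min\{ x^{-1/2}, (1+2v)^{-1} \}$. Hence there is a unique root
$z_c$ in this interval. It depends continuously on $v \geq 0$. Set
\[
\beta_c = -\log z_c, \qquad
\sigma_c = \frac{2 t z_c^{3/2}}{1 - x z_c^2}, \qquad
p_c = \frac{\sigma_c^2}{1+\sigma_c^2}.
\]

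\begin{thm}
\label{T:network}
Fix $t>0$, $x \geq 0$, $d \geq 2$ and $\delta > 0$. There is a $v_0>0$ such
that the following holds for all $0 < v \leq v_0$ and all regular linear
tessellations whose lines have at most $d$ directions.
\begin{description}
\item[(a)] For every $D$ and every interior segment $e$,
\[
\PP_{D,\beta_c,0}(e \in \gamma) \leq \delta, \qquad
\left| \PP_{D,\beta_c,\sigma_c}(e \in \gamma) - p_c \right| \leq \delta .
\]
At $\beta_c$ there are two Gibbs fields that satisfy these respective bounds
for all segments. Under the first, all connected components of $\gamma$ are
almost surely bounded.
\item[(b)] If $\sigma>0$ and $b(D_j)/n(D_j) \to 0$, then
\[
\limsup_j \rho_{D_j,\beta,\sigma} \leq \delta \ \mbox{ for } \beta > \beta_c,
\qquad
\liminf_j \rho_{D_j,\beta,\sigma} \geq p_c - \delta \ \mbox{ for }
\beta < \beta_c .
\]
\end{description}
\end{thm}

As $v \to 0$, $p_c$ tends to a positive limit, so for small $\delta$ the
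theorem describes a genuine jump. Only the size of the jump is approximate. Its
location $\beta_c$ is exact.

We turn to coloured configurations. Let ${\cal T}$ be the square lattice, with
cells (pixels) indexed by $\Z^2$. Each pixel has a colour in $\{1,\dots,k\}$,
$k \geq 3$, and $\gamma$ consists of the segments that separate different
colours. A face is a maximal set of equally coloured pixels that is connected
through common sides. Give all lines the same activity $\pi \in (0,1)$, let
$\alpha_V \in (0,1)$, and put, as in \cite[Definition~4]{Lies12},
\[
\alpha_X = 1-\alpha_V, \qquad
\alpha_T = \frac12 \left( 1 - \frac{k-2}{k-1}\alpha_X \right), \qquad
\epsilon = \frac{\alpha_V + (k-2)\alpha_T}{k-1}.
\]
We abbreviate $\kappa = \alpha_V/(k-1)$, $g = \pi/(k-1)$ and $p = \pi/(1+\pi)$.
Define a weight $U$ for each node by
\begin{equation}
\label{E:U}
\begin{array}{c|c|c|c|c}
\mbox{no edge} & \mbox{straight edge} & \mbox{V-vertex} & \mbox{T-vertex} &
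\mbox{X-vertex} \\ \hline
1-\kappa\pi^2 & 1-\epsilon\pi & \kappa\pi & \alpha_T \sqrt{g} & \alpha_X/(k-1)
\end{array}
\end{equation}
All these weights are positive. Up to boundary factors, their product over the
nodes is the probability of a colouring under the consistent field of
\cite{Lies12}; see (\ref{E:K}) below.

\begin{defn}
The {\rm length-interacting mosaic} gives a colouring the weight
$e^{-\beta \ell(\gamma)} \prod U$. The {\rm edge density} $\rho(\mu)$ of a
stationary or periodic field $\mu$ is the mean fraction of occupied segments.
\end{defn}

\begin{thm}
\label{T:mosaic}
Fix $k \geq 3$, $\pi \in (0,1)$ and $0<\delta<p/2$, and put $\rho' = \delta$,
$\rho'' = p-\delta$. For all sufficiently small $\alpha_V>0$ there is a
$\beta_*$, with $0 < \beta_* \leq -\log(1-\kappa\pi^2)/(2\rho'')$, such that
the following holds.
\begin{description}
\item[(a)] Every stationary Gibbs field has edge density at least $\rho''$ if
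$\beta<\beta_*$, and at most $\rho'$ if $\beta>\beta_*$.
\item[(b)] At $\beta_*$ there are stationary Gibbs fields
$\mu_0, \mu_1, \dots, \mu_k$ with $\rho(\mu_0) \geq \rho''$ and
$\rho(\mu_i) \leq \rho'$ for $i \geq 1$. Almost surely under $\mu_0$, all faces
are bounded. Almost surely under $\mu_i$, $i \geq 1$, all components of
$\gamma$ are bounded and there is a unique unbounded face, which has
colour $i$.
\end{description}
If instead $\alpha_V, \pi \in (0,1)$ are fixed, the same conclusions hold for
all sufficiently large $k$, with some constants $0<\rho'<\rho''$ that do not
depend on $k$.
\end{thm}

The two models are related. If one ignores colours and lets $k \to \infty$ in
the transition probabilities of the consistent field, one obtains a network
field with $v=0$, $z = 1-\alpha_V\pi/2$, $t z^{3/2} = \alpha_V \sqrt{\pi}/2$
and $xz^2 = 1-\alpha_V$. These values satisfy (\ref{E:cubic}), with $p_c = p$.
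This remark is not used in the proofs.

\section{Self-duality of network fields}
\label{S:duality}

Throughout this section $\beta=\beta_c$. Share the factor $z_c$ of each segment
equally between its two ends. Apart from the boundary activity, the weight of a
network is then a product over nodes. A node has weight $1$ if none of its
segments is occupied and $0$ if exactly one is. Straight edges and V-, T- and
X-vertices have the weights
\[
B = z_c, \qquad V = v z_c, \qquad T = t z_c^{3/2}, \qquad X = x z_c^2 .
\]
With $y = 1-X \in (0,1]$ and $w = T^2/y$, equation (\ref{E:cubic}) becomes
\begin{equation}
\label{E:selfdual}
B + 2V = 1 - 2w .
\end{equation}

Let the standard basis vectors $e_0$ and $e_1$ of $\R^2$ stand for an empty and
an occupied segment. The node weights are the entries of a four-linear form $W$
on $\R^2$, whose arguments correspond to the four segments in cyclic order. We
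identify multilinear forms with tensors through the Euclidean inner product.
Put $R = (y^2+4T^2)^{1/2}$, define the acute angle $2\theta$ by
\[
\cos 2\theta = y/R, \qquad \sin 2\theta = 2T/R,
\]
and let $c = \cos\theta$, $s = \sin\theta$. Note that $\sigma_c = \tan 2\theta$
and $p_c = \sin^2 2\theta$. The vectors $f_0 = (c,s)$ and $f_1 = (s,-c)$ form
an orthonormal basis. Let $S$ be the reflection with $Sf_0 = f_0$ and
$Sf_1 = -f_1$. Then
\[
e_0 = c f_0 + s f_1, \qquad
u := S e_0 = (\cos 2\theta, \sin 2\theta), \qquad
S e_1 = (\sin 2\theta, -\cos 2\theta).
\]

\begin{lem}
\label{L:dual}
The form $W$ is invariant under $S$. In the basis $(f_0,f_1)$, its entries with
an odd number of arguments $f_1$ vanish. The entries with no, two opposite, two
adjacent and four arguments $f_1$ are, respectively,
\[
1 - \frac{(R-y)^2}{4y}, \qquad B+w, \qquad V+w, \qquad
1 - \frac{(R+y)^2}{4y}.
\]
\end{lem}

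\begin{proof}
Consider the form
\[
\Delta(a_1,a_2,a_3,a_4) = \langle a_1,a_3\rangle \langle a_2,a_4\rangle
- \tfrac12 \langle a_1,a_2\rangle \langle a_3,a_4\rangle
- \tfrac12 \langle a_1,a_4\rangle \langle a_2,a_3\rangle .
\]
In every orthonormal basis, its entry is $1$ if the second basis vector
occupies exactly two opposite places, $-1/2$ if it occupies exactly two
adjacent places, and $0$ otherwise. Hence $W - \frac23 (B-V)\Delta$ is
symmetric in its four arguments. As $\Delta(a,a,a,a)=0$, this symmetric form is
the polarisation of the quartic $Q(a) = W(a,a,a,a)$. For $a = (\xi,\zeta)$,
equation (\ref{E:selfdual}) gives
\begin{align*}
Q(a) &= \xi^4 + 2(B+2V)\xi^2\zeta^2 + 4T\xi\zeta^3 + X\zeta^4 \\
&= |a|^4 - \frac{\zeta^2 (2T\xi - y\zeta)^2}{y}
= |a|^4 - \frac{R^2}{y} \langle a,e_1\rangle^2 \langle a,Se_1\rangle^2 .
\end{align*}
Thus $Q$, and with it $W$, is invariant under $S$.

For $a = \xi' f_0 + \zeta' f_1$ we have
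$\langle a,e_1\rangle \langle a,Se_1\rangle = s^2\xi'^2 - c^2\zeta'^2$.
Moreover, $2Rs^2 = R-y$ and $2Rc^2 = R+y$. Therefore
\[
Q(a) = (\xi'^2+\zeta'^2)^2
- \frac{\bigl( (R-y)\xi'^2 - (R+y)\zeta'^2 \bigr)^2}{4y}.
\]
This gives the first and last entries. The coefficient of $\xi'^2\zeta'^2$ is
$2+2w$, so the corresponding entries of the symmetric form equal
$(1+w)/3 = (B+2V)/3 + w$. Adding $\frac23(B-V)\Delta$ yields $B+w$ and $V+w$.
\end{proof}

We shall apply this symmetry to parts of the tessellation. A {\em piece\/} $A$
is a finite set of nodes, each with its four half-segments, in which some pairs
of half-segments are joined to form segments. The remaining half-segments are
called terminals. A piece may also contain loose segments, both ends of which
are terminals. Fix the states of the terminals and sum the product of the node
weights over the states of the joined segments. A loose segment contributes $1$
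if the states of its ends agree and $0$ otherwise. These sums are the entries
of a multilinear form $Z_A$ with one argument for each terminal.

Summing over the state of a segment is a contraction with the Euclidean inner
product. Hence $Z_A$ can be computed by the same rule in any orthonormal basis,
and Lemma~\ref{L:dual} implies
\begin{equation}
\label{E:flip}
Z_A(Sa_1,\dots,Sa_n) = Z_A(a_1,\dots,a_n).
\end{equation}
Write $Z_A^{\emptyset} = Z_A(e_0,\dots,e_0)$ for the value with all terminals
empty.

The next lemma is the main estimate. The vector $(B,T)$ in it describes a
straight edge with nothing attached on one side: the weight is $B$ or $T$
according as the segment on the other side is empty or occupied.

\begin{lem}
\label{L:compare}
There are $v_1>0$, $\lambda<1$ and $C \geq 1$, depending on $t$ and $x$ only,
such that for $v \leq v_1$ there is a norm on tensors over $\R^2$ with the
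following properties.
\begin{description}
\item[(i)] $\|\Phi\otimes\Psi\| = \|\Phi\|\,\|\Psi\|$, and
$|Z_A(\Phi)| \leq \|\Phi\|\, Z_A^{\emptyset}$ for every piece $A$ and every
tensor $\Phi$ on its terminals.
\item[(ii)] $B \leq \lambda$ and $\|(B,T)\| \leq \lambda$.
\item[(iii)] The vectors $e_0$, $e_1$, and all tensors obtained from $W$ by
inserting $e_0$ or $e_1$ in some of its arguments, have norm at most $C$.
\end{description}
\end{lem}

\begin{proof}
Suppose that in some orthonormal basis $W$ has non-negative entries and a
vector $h \in \{e_0,u\}$ has positive coordinates $h_0,h_1$. Using coordinates
in this basis, set
\[
\|\Phi\| = \max_{i_1,\dots,i_n}
\frac{|\Phi_{i_1 \dots i_n}|}{h_{i_1} \cdots h_{i_n}} .
\]
This norm is multiplicative. The entries of $Z_A$ are non-negative, so
$|Z_A(\Phi)| \leq \|\Phi\| Z_A(h,\dots,h)$, and
$Z_A(h,\dots,h) = Z_A^{\emptyset}$ by (\ref{E:flip}). This proves (i).

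We choose the basis according to the values of the parameters at $v=0$. There
$B = 1-2w$ and $0<w<1/2$. Put $r = \sqrt{y}$ and note that $R^2 = y^2+4wy$.

First assume that $w<1-r$. Then $R^2 < (2r-r^2)^2$, that is, $R+y<2r$. Hence
the last entry in Lemma~\ref{L:dual} is positive. So is the first, since it
equals $Q(f_0)$ and $c,s>0$. We may therefore use the basis $(f_0,f_1)$ and
$h=e_0$, whose coordinates are $c$ and $s$. The coordinates of $(B,T)$ are
$Bc+Ts$ and $Bs-Tc$, whence
\[
\|(B,T)\| = \max\left\{ B + \frac{R-y}{2},\;
\left| B - \frac{R+y}{2} \right| \right\}.
\]
Since $(R-y)/2 = 2T^2/(R+y) < w$, the first term is less than $1-w$. The second
is less than $1$ because both $B$ and $(R+y)/2$ lie in $(0,1)$.

Next assume that $w \geq 1-r$. Use the basis $(e_0,e_1)$ and $h=u$, so that
\[
\|(B,T)\| = \max\{ BR/y,\; R/2 \}.
\]
We have $R^2<3$. Furthermore, $(BR/y)^2 = (1-2w)^2(1+4w/y)$ is less than $1$ if
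and only if $(1-2w)^2 < y(1-w)$. This holds because $y \geq (1-w)^2$ and
\[
(1-w)^3 - (1-2w)^2 = w(1-w-w^2) > 0 .
\]

In either case $B<1$ and $\|(B,T)\|<1$ at $v=0$. These inequalities, and the
inequality $R+y<2r$ of the first case, are strict. All quantities are
continuous in $v$. Hence the same choice works for small $v$, with uniform
$\lambda$ and $C$.
\end{proof}

\section{Contours and the transition point}
\label{S:contours}

Let $\beta = \beta_c$ and require all boundary segments of $D$ to be empty. Cut
an interior segment $e$ at its midpoint $o$. For $i,j \in \{0,1\}$, let
$Z^{ij}$ be the total weight of the configurations in which the two halves of
$e$ have states $i$ and $j$. The partition function of $\PP_{D,\beta_c,0}$ is
$Z^{00}+Z^{11}$. The mixed terms are needed because $S$ mixes the two states.

\begin{lem}
\label{L:peierls}
For every $\delta>0$ there is a $v_0 = v_0(t,x,d,\delta)>0$ such that
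$Z^{ij} \leq \frac12 \delta Z^{00}$ whenever $v \leq v_0$ and
$(i,j) \neq (0,0)$.
\end{lem}

\begin{proof}
View a configuration of positive weight as a plane graph with vertices at the
nodes and at $o$. Only $o$ can have degree one. Let $F \subset D$ be the union
of the connected component of $o$ and the bounded faces of that component. The
topological boundary $\Theta$ of $F$ is a connected subgraph, which we call the
contour. It determines $F$.

At a node on $\Theta$, at least two half-segments belong to $\Theta$. Each of
the others is either inner, meaning that it enters the interior of $F$, or
outer. Outer half-segments are empty. Call a node on $\Theta$
\begin{itemize}
\item {\em straight\/} if exactly two of its half-segments belong to $\Theta$
and they are collinear;
\item {\em convex\/} if exactly two belong to $\Theta$, they are not collinear,
and the other two are outer;
\item {\em reflex\/} otherwise.
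\end{itemize}
Let $m$, $q$ and $r$ be the numbers of straight, convex and reflex nodes.

{\em The weight of a contour.} Let $A$ be the piece formed by the nodes and
segments in the interior of $F$, cut at $o$ if $o$ lies there. At each node on
$\Theta$, insert $e_1$ in $W$ for the half-segments in $\Theta$ and $e_0$ for
the outer ones. This leaves a tensor on the inner half-segments. At a straight
node at least one side is outer, so the tensor is the scalar $B$ or the vector
$(B,T)$. At a convex node it is the scalar $V \leq v$. Let $\Phi$ be the tensor
product of all these tensors, and of $e_i \otimes e_j$ if $o$ is interior to
$F$.

The configurations with contour $\Theta$ have total weight at most
$Z_{\rm out} Z_A(\Phi)$. Here $Z_{\rm out}$ is the partition function of the
nodes outside $F$, with all segments leading to $F$ or to $\partial D$ empty.
On the other hand, $Z_{\rm out} Z_A^{\emptyset} \leq Z^{00}$, because the
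product is the weight of those configurations in which $e$ and all segments at
nodes on $\Theta$ are empty. By Lemma~\ref{L:compare}, the contribution of
$\Theta$ to $Z^{ij}/Z^{00}$ is therefore at most
\begin{equation}
\label{E:contour}
\|\Phi\| \leq \lambda^m\, v^q\, C^{r+2}.
\end{equation}

{\em Convex nodes control reflex nodes.} Walk once around $\Theta$ with the
complement of $F$ on the right. Each visit to a vertex corresponds to an
angular sector of the complement. The walk turns left if this sector exceeds a
straight angle and right if it is smaller. A left turn occurs once at every
convex node and at no other node. There may also be one reversal, at $o$. At
every reflex node there is at least one right turn. Indeed, if the node has
degree two in $\Theta$, its smaller sector lies outside $F$. If it has degree
three or four, some edge of $\Theta$ is flanked by two sectors smaller than a
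straight angle, and one of these lies outside $F$.

Adding directions if necessary, number the $2d$ oriented directions
consecutively in anticlockwise order. A left turn advances this number by at
most $d-1$, a reversal advances it by $d$, and a right turn reduces it by at
least $1$. The direction of the walk makes one full revolution, as one sees by
following the outer boundary of a small neighbourhood of $F$. Hence
\[
2d \leq d + (d-1)q - r .
\]
In particular $q \geq 1$ and $r+2 \leq dq$.

Suppose that the walk makes $n$ visits, and mark those that are not at straight
nodes. The number $a$ of marked visits satisfies
$1 \leq a \leq 2q+4r+2 \leq 4dq$. A straight node is visited at most twice, so
$m \geq (n-a)/2$. If $\eta = (vC^d)^{1/(4d)} \leq 1$, the bound
(\ref{E:contour}) is thus at most $\lambda^{(n-a)/2}\eta^a$.

{\em Counting contours.} Follow the line of $e$ from $o$ in a fixed direction,
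and start the walk at the first point of $\Theta$ encountered. This point is
$o$ or a node. Every node met on the way lies in $F$, so the second line
through it contains a node on $\Theta$. These lines are distinct and $\Theta$
has at most $n$ nodes, so at most $2n$ nodes are met. There are therefore at
most $4(2n+1) \leq 12n$ choices for the first step. After that, the walk goes
straight on at unmarked visits and has at most three options at marked ones.
Consequently,
\begin{equation}
\label{E:sum}
\frac{Z^{ij}}{Z^{00}} \leq
\sum_{n \geq 1} 12 n \sum_{a=1}^n \binom{n}{a} (3\eta)^a \lambda^{(n-a)/2}
= \sum_{n \geq 1} 12 n \left[ (\sqrt{\lambda}+3\eta)^n - \lambda^{n/2} \right].
\end{equation}
The series converges for small $v$ and tends to zero as $v \to 0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:network}]
The first bound in (a) is immediate from Lemma~\ref{L:peierls}. Boundary
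activity $\sigma_c$ corresponds to the vector $(1,\sigma_c)$ on each boundary
segment, and this vector is proportional to $u = Se_0$. Apply (\ref{E:flip}) to
the piece formed by all nodes in $D$, once with $e$ cut and once with $e$
intact. The boundary vectors become $e_0$, and the vectors $e_1$ on the two
halves of $e$ become $Se_1$. Hence
\[
\PP_{D,\beta_c,\sigma_c}(e \in \gamma) =
\frac{ Z^{00} \sin^2 2\theta - (Z^{01}+Z^{10}) \sin 2\theta \cos 2\theta
+ Z^{11} \cos^2 2\theta }{ Z^{00}+Z^{11} } .
\]
By Lemma~\ref{L:peierls}, this differs from $p_c = \sin^2 2\theta$ by at most
$\delta$.

The interaction has finite range on the graph of segments, so subsequential
limits as $D \uparrow \R^2$ are Gibbs fields. They inherit both bounds. The
tail of the series (\ref{E:sum}) bounds, uniformly in $D$, the
$\PP_{D,\beta_c,0}$-probability that $e$ is occupied and its contour walk is
long. Contours with at most a given number of visits lie in a bounded set that
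does not depend on $D$. Thus all components are bounded under the first limit.

For (b), let $\psi_\sigma(\beta)$ be the logarithm of the partition function of
$\PP_{D,\beta,\sigma}$. It is convex in $\beta$, with derivative
$-\EE_{D,\beta,\sigma}\,\ell$. Clearly $\psi_\sigma \geq \psi_0$, and
Lemma~\ref{L:compare}(i) gives
$\psi_\sigma(\beta_c) \leq \psi_0(\beta_c) + C' b(D)$ for some $C'$ independent
of $D$. For $\beta>\beta_c$ it follows that
\begin{align*}
(\beta-\beta_c)\, \EE_{D,\beta,\sigma}\,\ell
&\leq \psi_\sigma(\beta_c) - \psi_\sigma(\beta)
\leq \psi_0(\beta_c) - \psi_0(\beta) + C' b(D) \\
&\leq (\beta-\beta_c)\, \EE_{D,\beta_c,0}\,\ell + C' b(D).
\end{align*}
At every $\beta$ we also have
$|\psi_\sigma - \psi_{\sigma_c}| \leq b(D) |\log(\sigma/\sigma_c)|$. For
$\beta<\beta_c$ this gives, in the same way,
\begin{align*}
(\beta_c-\beta)\, \EE_{D,\beta,\sigma}\,\ell
&\geq \psi_\sigma(\beta) - \psi_\sigma(\beta_c) \\
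&\geq (\beta_c-\beta)\, \EE_{D,\beta_c,\sigma_c}\,\ell
- 2 b(D) |\log(\sigma/\sigma_c)| .
\end{align*}
There are $2n(D) - b(D)/2$ interior segments. Divide by $2n(D)$ and apply (a).
\end{proof}

\section{Coexistence of multi-colour mosaics}
\label{S:mosaics}

For mosaics we have no symmetry that exchanges the phases, and we use the
dynamic representation instead. Choose one of the four diagonal directions as
the direction of time. At a node, let $n_-$ be the number of occupied segments
that border the earliest pixel, and $n_+$ the number that border the latest
pixel. Put
\begin{equation}
\label{E:K}
K = U\, g^{(n_+ - n_-)/2}.
\end{equation}
As a function of the colour of the latest pixel, $K$ is a probability mass
function. Indeed, its sum is $(1-\kappa\pi^2) + (k-1)\kappa\pi g$ if $n_-=0$,
and $(1-\epsilon\pi) + \kappa\pi + (k-2)\alpha_T g$ if $n_-=1$. If $n_-=2$, it
is $\alpha_V+\alpha_X$ or $2\alpha_T + (k-2)\alpha_X/(k-1)$, according as the
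two remaining pixels have equal or different colours. Each sum equals one.

These are the transition probabilities listed in the proof of
\cite[Corollary~3]{Lies12}. Given the colours on the two earliest sides of a
rectangle, they generate the other pixels one at a time. We call this procedure
the dynamics. In a product of $K$ over nodes, the powers of $g$ cancel except
at the boundary.

Let $f(\beta)$ be the pressure, that is, the limiting logarithm of the
partition function per node. It is convex. From (\ref{E:K}), and from the
weight of a constant colouring,
\begin{equation}
\label{E:pressure}
f(0) = 0, \qquad f(\beta) \geq \log(1-\kappa\pi^2).
\end{equation}
We use the following standard facts \cite[Chapters 14--16]{Geor11}. A
stationary Gibbs field $\nu$ with specific entropy $h(\nu)$ satisfies
\begin{equation}
\label{E:variational}
f(\beta) = h(\nu) + \EE_\nu \log U - 2\beta\rho(\nu),
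\end{equation}
and $-2\rho(\nu)$ is a subgradient of $f$ at $\beta$. Averaging over shifts
extends the last statement to periodic Gibbs fields. Almost all ergodic
components of a periodic Gibbs field are Gibbs fields.

\subsection{Good and bad blocks}

Let $m \geq 2$ be an integer and $L=8m$. A block is a translate of the pixel
set $\{0,\dots,L\}^2$ by a vector in $(L\Z)^2$. It contains $L^2$ nodes, and
adjacent blocks share a row or column of pixels. A block is of type
$i \in \{1,\dots,k\}$ if all its pixels have colour $i$. It is of type $0$ if
it contains no V-vertex and none of its rows or columns contains $m+1$
consecutive pixels of one colour. Blocks of these types are good, and all other
blocks are bad. Adjacent good blocks have the same type.

We need one geometric observation. If a rectangle of pixels contains no
V-vertex, then the faces of the colouring restricted to it are rectangles. To
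see this, note that whenever three pixels at a node share a colour, so does the
fourth. If a rectangle inside a face is adjacent to another pixel of the face,
this rule extends the rectangle by a whole row or column. A maximal rectangle
is therefore the entire face.

\begin{lem}
\label{L:chess}
For every $\beta \geq 0$ there is a stationary Gibbs field under which any $j$
distinct blocks are all bad with probability at most $\omega^j$, where
\[
\omega = 4 (1-\kappa\pi^2)^{-L^2} \left[ (L^2\kappa\pi^2)^{1/4}
+ \bigl( L^2 (1-\epsilon\pi/2)^m \bigr)^{1/4} \right].
\]
\end{lem}

\begin{proof}
Call $m$ consecutive nodes on a line a {\em bare side\/} if both segments along
the line are occupied at each of them, while the transversal segments on one
fixed side of the line are all empty. A bad block without V-vertices contains a
bare side. Indeed, it has a rectangular face that is not the whole block and
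has, say, height at least $m+1$. If this face does not span the width of the
block, one of its vertical sides provides a bare side. Otherwise one of its
horizontal sides does.

V-vertices and bare sides each have four orientations. Thus the event that a
block is bad is covered by eight events $A$. For each of them we choose a
direction of time and bound its probability under the dynamics, uniformly in
the colours on the two earliest sides of the block.

For a V-vertex, choose time so that the pixel of deviating colour is the
latest. The vertex is then a birth, and the probability of $A$ is at most
$q_A = L^2\kappa\pi^2$. For a bare side, choose time so that the empty
transversal segments point to the future. At each of the $m$ nodes, the edge
must continue and nothing may leave transversally. Given the past, this has
probability $1-\epsilon\pi$ if no transversal edge arrives, and at most
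$\alpha_T \leq 1/2$ if one does. Both are at most $1-\epsilon\pi/2$, so we may
take $q_A = L^2(1-\epsilon\pi/2)^m$.

Now let $\PP_N$ be the model on the $N \times N$ torus, with $N/L \geq 2$ a
power of two. The interaction involves only the four pixels at a node and is
reflection invariant. Hence $\PP_N$ is reflection positive with respect to rows
and columns of pixels. For a block event $A$, let $A^{\tau}$ be its image in
block $\tau$ under successive reflections in block sides. The chessboard
estimate (\cite{FrohIsraLiebSimo78}; see \cite[Theorem~2.4]{BiskKote06}) states
that, for distinct blocks $\tau_1,\dots,\tau_j$,
\[
\PP_N\Bigl( \bigcap_{i=1}^j A_i^{\tau_i} \Bigr) \leq
\prod_{i=1}^j \PP_N\Bigl( \bigcap_\tau A_i^{\tau} \Bigr)^{(L/N)^2}.
\]

The partition function on the torus is at least $(1-\kappa\pi^2)^{N^2}$. Since
$\beta \geq 0$, the weight of a colouring is at most $\prod U = \prod K$, for
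any direction of time. Cut the torus open along a row and a column, sum over
their at most $k^{2N}$ colourings, and drop the periodicity constraint. What
remains is a probability for the dynamics, which can be run block by block. In
a quarter of the blocks, $A^\tau$ is a translate of $A$. Therefore
\[
\PP_N\Bigl( \bigcap_\tau A^{\tau} \Bigr) \leq
(1-\kappa\pi^2)^{-N^2}\, k^{2N}\, q_A^{(N/L)^2/4}.
\]
Sum the chessboard estimate over the eight choices for each $A_i$, and let
$N \to \infty$ along a subsequence for which $\PP_N$ converges.
\end{proof}

\begin{lem}
\label{L:types}
There is an absolute constant $C_0$ with the following property. Suppose that
$\eta := C_0\omega \leq 1/(4m)$, and let $\mu$ be a stationary Gibbs field that
satisfies the bound of Lemma~\ref{L:chess}. Then a set of positive measure of
its $(L\Z)^2$-ergodic components $\nu$ satisfy one of the following.
\begin{description}
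\item[(O)] $\rho(\nu) \leq \eta$. Almost surely, all components of $\gamma$ are
bounded and there is a unique unbounded face, whose colour is not random.
\item[(D)] $\rho(\nu) \geq 1/(2m)$. A block is of type $0$ with probability at
least $1-\eta$, and almost surely all faces are bounded.
\end{description}
\end{lem}

\begin{proof}
Consider self-avoiding paths of blocks with diagonal steps allowed. There are
at most $8^j$ such paths of $j$ blocks from a given block, and at most $j8^j$
circuits of $j$ blocks around it. For a suitable $C_0$, the usual Peierls
argument therefore gives the following. Almost surely there is a unique
infinite cluster of side-adjacent good blocks, it contains a circuit around
every bounded set, and a given block belongs to it with probability at least
$1-C_0\omega$. A set of positive measure of the ergodic components $\nu$ share
all these properties. Under such a $\nu$, the type of the infinite cluster is
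almost surely constant.

If the type is $i \geq 1$, then (O) holds. Suppose that it is $0$. In every row
and column of a block of type $0$, at least a fraction $1/m$ of the
neighbouring pairs differ in colour. So $\rho(\nu) \geq (1-\eta)/m$. Take a
circuit of such blocks and join the centres of consecutive ones. A pixel on the
resulting closed path lies in the union of two adjacent blocks, at distance at
least $4m$ from its boundary. Within this union, its face is a rectangle with
sides of at most $2m$ pixels. The face does not reach the boundary of the
union, and so it is bounded. An unbounded face would have to meet one of these
closed paths. Hence (D) holds.
\end{proof}

\subsection{The density of the disordered phase}

The next lemma identifies the edge density on the disordered side. Its first
step is the relative entropy argument that links space-time Gibbs fields to
probabilistic cellular automata, cf.\ \cite{LeboMaesSpee90}.

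\begin{lem}
\label{L:density}
\mbox{}
\begin{description}
\item[(i)] Every stationary Gibbs field at $\beta=0$ has edge density $p$.
\item[(ii)] Fix $k$ and $\pi$. Let $\nu$ be a weak limit of stationary Gibbs
fields with $\alpha_V \to 0$ and arbitrary $\beta \geq 0$. The
$\nu$-probability that a given horizontal segment is occupied is at least $p$
times the probability that some vertical segment in the half-plane to its right
is occupied. The same holds with the two axes interchanged.
\end{description}
\end{lem}

\begin{proof}
Let $\nu$ be a stationary Gibbs field at $\beta \geq 0$. Take any of the eight
lexicographic orders on $\Z^2$ and the corresponding kernel $K$. Let $P$ be a
finite set of pixels that precede the origin, including the three on which $K$
conditions. The conditional entropy of the colour at the origin given the
colours on $P$ is at least $h(\nu)$. By stationarity,
$\EE_\nu \log K = \EE_\nu \log U$. By (\ref{E:variational}), the mean
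Kullback--Leibler divergence of this conditional law from $K$ is therefore at
most
\begin{equation}
\label{E:KL}
-h(\nu) - \EE_\nu \log U = -f(\beta) - 2\beta\rho(\nu) \leq -f(\beta).
\end{equation}

If $\beta=0$, the bound is zero. Each pixel at a node then has conditional law
$K$ given the other three, with the appropriate direction of time. These
conditional laws are strictly positive, so they determine the joint law of the
four colours. It is proportional to $U g^{(n_+ + n_-)/2} = K g^{n_-}$. Summing
over the latest pixel shows that a segment is occupied with odds
$(k-1)g = \pi$. This proves (i).

In the setting of (ii), the bound (\ref{E:KL}) tends to zero by
(\ref{E:pressure}). By Pinsker's inequality, the conditional laws of the limit
$\nu$ are exactly the kernels $K$ with $\alpha_V=0$. Let $a = (a_0,\dots,a_n)$
and $b = (b_0,\dots,b_n)$ be colourings of two adjacent columns, read upwards,
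with $b$ on the right. Write $N(\cdot)$ for the number of colour changes.
Suppose that $a_i \neq b_i$ for all $i$. Then none of the $n$ nodes between the
columns is a V-vertex, so the product $\Pi$ of their weights $U$ is positive.
Generating $b$ from $(a,b_0)$, or $a$ from $(a_0,b)$, gives
\[
\nu(a,b_0)\, \Pi\, g^{(N(b)-N(a))/2} = \nu(a,b)
= \nu(a_0,b)\, \Pi\, g^{(N(a)-N(b))/2}.
\]
Hence $\nu(a,b_0)\, g^{-N(a)} = \nu(a_0,b)\, g^{-N(b)}$.

Now let $a$ and $a'$ be any two columns with $a_0 = a_0' \neq b_0$. As
$k \geq 3$, we can choose $b_i \notin \{a_i,a_i'\}$ for $i \geq 1$. It follows
that $\nu(a,b_0)\, g^{-N(a)}$ does not depend on $a_1,\dots,a_n$. In other
words, given $a_0 \neq b_0$, the colour changes up the left column are
independent and have probability $p$.

Almost surely, then, every infinite column that differs somewhere from its
right neighbour has colour changes with upward asymptotic frequency $p$. If
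there is an occupied vertical segment anywhere to the right of a given column,
that column is identical to one of this kind. The mean asymptotic frequency is
the probability that a horizontal segment is occupied, and (ii) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:mosaic}]
Direct computation gives
\[
\epsilon = \frac{k-2 + \alpha_V\bigl((k-1)^2+1\bigr)}{2(k-1)^2}
\geq \frac{k-2}{2(k-1)^2} + \frac{\alpha_V}{2}.
\]
In both regimes of the theorem, therefore, $\epsilon$ is bounded away from zero
while $\kappa \to 0$. In the regime $k \to \infty$, fix any
$\delta \in (0,p/2)$. First choose $m$ large and then $\kappa$ small, so that
\[
\eta = C_0\omega \leq \min\{ \delta/2,\; 1/(4m) \}.
\]
This is possible because $m (L^2(1-\epsilon\pi/2)^m)^{1/4} \to 0$ as
$m \to \infty$. From now on $m$ is fixed.

Where $f$ is differentiable, put $\rho(\beta) = -f'(\beta)/2$. This function is
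non-increasing, and it is the density of every periodic Gibbs field at $\beta$.
By Lemmas~\ref{L:chess} and~\ref{L:types}, it takes no value in the interval
$(\eta, 1/(2m))$ for $\beta \geq 0$. Taking a limit of Gibbs fields as
$\beta \downarrow 0$ and using Lemma~\ref{L:density}(i), we find
$\rho(0+) = p > \eta$. By (\ref{E:pressure}),
\[
2\int_0^\infty \rho(\beta)\, d\beta \leq -\log(1-\kappa\pi^2).
\]
Hence there is a unique $\beta_* \in (0,\infty)$ with
\[
\rho(\beta_*-) \geq \frac{1}{2m}, \qquad \rho(\beta_*+) \leq \eta,
\]
and $2\beta_*\rho(\beta_*-) \leq -\log(1-\kappa\pi^2)$. By convexity, every
stationary Gibbs field has density at least $\rho(\beta_*-)$ if
$\beta<\beta_*$, and at most $\rho(\beta_*+)$ if $\beta>\beta_*$.

Let $\mu^-$ and $\mu^+$ be weak limits of the fields of Lemma~\ref{L:chess} as
$\beta \uparrow \beta_*$ and $\beta \downarrow \beta_*$, respectively. They are
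stationary Gibbs fields at $\beta_*$, satisfy the bound of that lemma, and have
densities $\rho(\beta_*-)$ and $\rho(\beta_*+)$. These are the largest and the
smallest density possible at $\beta_*$, so they are shared by almost all
ergodic components. By Lemma~\ref{L:types}, $\mu^-$ has a component satisfying
(D) and $\mu^+$ has a component satisfying (O). Averaging the first over shifts
gives $\mu_0$. Averaging the second over shifts and permuting the colours gives
$\mu_1,\dots,\mu_k$. This proves the theorem for large $k$, with
$\rho' = 1/(4m)$ and $\rho'' = 1/(2m)$.

For fixed $k$, it remains to show that
$\rho(\mu_0) = \rho(\beta_*-) \geq p-\delta$ when $\alpha_V$ is small. By (D),
with $\mu_0$-probability at least $1-\delta/2$ there is an occupied vertical
segment to the right of the origin and within distance $3L$ of it. This event
is local, so the bound passes to every weak limit $\nu$ of $\mu_0$ as
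$\alpha_V \to 0$. The same holds with the axes interchanged. By
Lemma~\ref{L:density}(ii), $\rho(\nu) \geq (1-\delta/2)p > p-\delta$. The claim
follows by compactness.
\end{proof}

\section{Summary and discussion}

We have shown that discrete polygonal fields with T-vertices and a small corner
weight undergo a first-order transition under a length penalty. For networks
the transition point is given exactly by (\ref{E:cubic}), whatever the
positions of the lines. In particular, the jump persists on every realisation
of a random tessellation with a fixed finite set of directions. For $k$-colour
mosaics on the square lattice, $k+1$ phases coexist at a penalty of order at
most $\alpha_V/(k-1)$. The consistent field is thus on the disordered side of
the transition, but close to it.

The latter fact bears on the use of these models as priors. Where the image
gradient vanishes, the flux Hamiltonian of \cite{Lies12} is a pure length
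penalty. In the setting of Theorem~\ref{T:mosaic}, tuning this penalty does not
thin the mosaic gradually. For small $\alpha_V$, the density stays near $p$ on
$[0,\beta_*)$ and then falls almost to zero.

Some limitations should be noted. The thresholds on $v$, $\alpha_V$ and $k$ are
not explicit, and we do not claim that they cover the values used in
\cite{Lies12}. We have not shown that the phases constructed here are the only
ones. Finally, the constants in Lemma~\ref{L:compare} degenerate as the mesh of
the tessellation tends to zero, and the contour estimate depends on the number
of directions. Our proof therefore does not extend to the isotropic continuum
fields of \cite{ArakClifSurg93}. We conjecture that they too have a first-order
transition, at the continuum limit of (\ref{E:cubic}).

\end{document}
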